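# THE LIMIT OF THE STRONG EXTENDED POLL IN MIXED VARIABLE PATTERN SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed variable pattern search tests a promising discrete neighbor by descending from it on the current mesh, and it repeats this test on finer and finer meshes. We ask whether the outcome is determined by the neighbor or by the meshes. We consider the strong extended poll with fixed directions, a $C^4$ objective function, and a compact level set on which the bounds are inactive. Convexity is not assumed, and the dimension is arbitrary. For almost every perturbation of the objective by a small power series, the poll with mesh size $\Delta$ follows a unique piecewise smooth path to within $O(\Delta)$. This path reaches a nondegenerate local minimizer at a finite time $t_*$, and the poll makes $t_*/\Delta+O(1)$ moves. This gives a mesh-independent optimality condition for the algorithm. An example shows that perturbing the neighbor alone is not enough: for a quartic in two variables, successive polls choose between two minimizers by fair coin tosses.

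**Key words.** pattern search algorithm, mixed variable programming, extended poll, differential inclusion, generic uniqueness, forward stagewise algorithm

**AMS subject classifications.** 90C56, 65K05, 90C11, 34A60

## 1. Introduction

Audet and Dennis [3] extended pattern search to problems with continuous and categorical variables. The distinctive part of their algorithm is the *extended poll*. When a discrete neighbor $y_k$ of the incumbent $x_k$ has a value within $\xi$ of $f(x_k)$, the algorithm descends from $y_k$ in the continuous variables, with the mesh size $\Delta_k$ held fixed. It stops when it beats the incumbent or reaches a point $z_k$ that no poll point improves. In the *strong* version, every move goes to the best poll point.

They show that $x_k,y_k,z_k$ converge to points $\hat x,\hat y,\hat z$ along a subsequence of unsuccessful iterations. If $f(\hat y)<f(\hat x)+\xi$ and the bounds are inactive, then

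$$f(\hat x)\le f(\hat z)\le f(\hat y),\qquad \nabla^c f(\hat z)=0, \tag{1.1}$$

where $\nabla^c$ is the gradient in the continuous variables. Later algorithms for mixed variables [2], [4], [13] retain a descent from promising neighbors.

Condition (1.1) does not say which stationary point $\hat z$ is. It might be a saddle point, as limits of pattern search can be [1], and it might change with the subsequence. Our question is whether $\hat z$ is determined by $\hat y$.

We show that it generically is. Fix the poll directions and a starting point $y$, and perturb a $C^4$ objective as in section 2.2. Almost surely, if the level set of $y$ is compact and avoids the bounds, there are a path $\gamma$, a time $t_*$, and a local minimizer $Z=\gamma(t_*)$ with positive definite Hessian such that every strong extended poll $y=y^0,\dots,y^J$ with small mesh size $\Delta$ satisfies

$$\max_j\|y^j-\gamma(j\Delta)\|=O(\Delta),\qquad \|y^J-Z\|=O(\Delta),\qquad J=\frac{t_*}{\Delta}+O(1). \tag{1.2}$$

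We do not treat active bounds or opportunistic extended polls.

The closest earlier work concerns forward stagewise regression, which is the gradient-based analogue of the strong extended poll with coordinate directions. Efron et al. [7] identify its limit path for least squares. Rosset, Zhu, and Hastie [16] treat convex losses under a monotonicity assumption, and Hastie et al. [9] describe the path for convex losses by a differential equation. Tibshirani [18, section 2.1] reviews these results. For convex functions our path has the velocities found in [7], [9]. We know of no earlier result like (1.2) without convexity.

The difficulty is that descent paths merge on the surfaces where several directions are tied. A single bad point can therefore capture an open set of starting points. Such loss of determinism is familiar in discontinuous dynamics [10]. Merging also rules out the argument of Lee et al. [12] for avoiding saddle points, which needs a smooth, locally invertible iteration. Swenson, Murray, and Kar [17] prove generic uniqueness for the related best-response dynamics of potential games, where the potential is multilinear. Our proof rests on a property of quadratic programs (Lemma 3.1). When a new direction becomes tied with the current ones, the program that selects the next velocity may be nonconvex, yet it has only one stationary point.

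Section 2 defines the poll, its trajectories, and the perturbations. Section 3 constructs the path. Section 4 proves (1.2) and applies it to the mixed variable algorithm. Section 5 gives an example in which the conclusion fails for almost every starting point in an open set.

## 2. The extended poll

### 2.1. Polls and trajectories

The discrete variables do not change during an extended poll, so we omit them until section 4.3. Let $U\subset\mathbb R^n$ be the interior of the feasible box and let $f\in C^4(U)$. We write

$$g=-\nabla f,\qquad H=\nabla^2f,\qquad R=\nabla^3 f.$$

Let $B$ be a finite positive spanning set contained in a lattice. The diagonal bases of [3, section 4.3] are a special case.

A *strong extended poll* from $y^0$ moves from $y^j$ to a feasible point $y^{j+1}\in y^j+\Delta B$ of least value, provided that this value is less than $f(y^j)$. Ties are broken arbitrarily. The last point is $y^J$.

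Let $P=\operatorname{conv}B$, a polytope with $0$ in its interior. The *active face* at $x$ is

$$F(x)=\arg\max_{\mu\in P}\ g(x)^T\mu .$$

It equals $P$ exactly when $g(x)=0$. Moreover, $F(x')\subset F(x)$ for all $x'$ near $x$. A *trajectory* is a Lipschitz curve satisfying $\gamma'(t)\in F(\gamma(t))$ almost everywhere.

For a face $F$, let $T_F$ be the subspace parallel to $\operatorname{aff}F$, and let $V_F=\operatorname{span}F$. Thus $g(x)\perp T_{F(x)}$. A proper face lies in a hyperplane $\{\mu:\nu^T\mu=1\}$, and hence $\dim V_F=\dim F+1$. If $F$ is a facet of a face $G$, then $h_{FG}$ denotes an affine function on $\operatorname{aff}G$ that vanishes on $F$ and is positive on $G\setminus F$.

We say that a symmetric matrix $H$ is *positive on* $F$ if it is positive definite on $T_F$. The form $Q(\mu)=\mu^TH\mu$ then has a unique minimizer $\lambda_F$ on $\operatorname{aff}F$. It depends smoothly on $H$ and is characterized by

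$$H\lambda_F\perp T_F. \tag{2.1}$$

We write $\lambda_F(x)$ when $H=H(x)$.

### 2.2. Almost every objective function

Fix $f_0\in C^4(U)$ and numbers $0<\rho_\alpha\le1/\alpha!$, one for each multi-index $\alpha$. They may be as small as desired. Set

$$f(x)=f_0(x)+\sum_\alpha\omega_\alpha x^\alpha, \tag{2.2}$$

where the $\omega_\alpha$ are independent and uniform on $[-\rho_\alpha,\rho_\alpha]$. The series and its derivatives converge locally uniformly.

Call a set *definable* if it is semialgebraic with coefficients in the field generated by the entries of $B$. There are countably many such sets. We use the standard facts that each is a finite union of smooth manifolds, and that a projection of a definable set is definable and has no larger dimension [5].

The *defect* $d(x)$ is the largest codimension of a definable set of pairs (symmetric matrix, symmetric 3-tensor) that contains $(H(x),R(x))$. Put

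$$c(x)=\dim F(x)+d(x).$$

This number counts the coincidences that occur at $x$. The following version of multijet transversality [8] says that a chain of points has no more coincidences than degrees of freedom.

**LEMMA 2.1.** *Fix $y\in U$. Almost surely the following holds. If $p_0=y,p_1,\dots,p_m$ are distinct points of $U$, with $m\ge0$, and $p_i-p_{i-1}$ lies in a subspace $V_i$ spanned by elements of $B$, then*

$$\sum_{i=0}^m c(p_i)\le\sum_{i=1}^m\dim V_i. \tag{2.3}$$

*Proof.* Fix $m$, the subspaces $V_i$, faces $F_i$, and definable sets $S_i$ such that
$$\sum(\dim F_i+\operatorname{codim}S_i)>\sum\dim V_i.$$
There are countably many such choices. It suffices to show that, almost surely, no chain has $(g,H,R)(p_i)\in T_{F_i}^\perp\times S_i$ for all $i$. The exceptional set of $\omega$ is measurable, since it is a projection of a $\sigma$-compact set.

Condition on the coefficients of degree greater than $4m+3$, and let $N$ be the number of remaining coefficients. Polynomials of degree at most $4m+3$ interpolate arbitrary derivatives up to order three at $m+1$ distinct points. Hence the map from the chain and the $N$ coefficients to $((g,H,R)(p_i))_i$ is a $C^1$ submersion. Its domain has dimension $N+\sum\dim V_i$. The preimage of $\prod(T_{F_i}^\perp\times S_i)$ is therefore a finite union of $C^1$ manifolds of dimension less than $N$. Its projection onto the coefficients is a null set. □

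Throughout sections 3 and 4.1 we make two assumptions.

(A1) The level set $\{x\in U:f(x)\le f(y)\}$ is compact.

(A2) The conclusion of Lemma 2.1 holds for $f$ and $y$.

Taking $m=0$ in (2.3) shows that $c(y)=0$, so $F(y)$ is a vertex. Taking $m=1$ and $V_1=\mathbb R^n$ shows that every critical point has defect zero and is thus nondegenerate.

## 3. The limit path

### 3.1. Quadratic forms on the faces

A point $\mu$ of a polytope $G$ is *stationary* for $Q$ if $(\zeta-\mu)^TH\mu\ge0$ for all $\zeta\in G$. An indefinite form can have many stationary points. The first lemma excludes this in the situation that the path will meet.

**LEMMA 3.1.** *Let $F$ be a facet of $G$, let $H$ be positive on $F$, and let $\lambda\in F$. Suppose that $s(\zeta)=-(\zeta-\lambda)^TH\lambda$ vanishes on $F$ and is positive on $G\setminus F$. Then $Q$ has exactly one stationary point on $G$. It is the global minimizer, and it does not lie in $F$.*

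*Proof.* Global minimizers are stationary. If $\mu\in F$ were stationary, the choice $\zeta=\lambda$ would give $Q(\mu-\lambda)\le0$, and so $\mu=\lambda$. But $\lambda$ is not stationary, because $s>0$ on $G\setminus F$.

Let $\mu$ and $\tilde\mu$ be stationary, with $0<s(\mu)\le s(\tilde\mu)=\sigma$. Put $a=s(\mu)/\sigma$ and write
$$\tilde\mu=\lambda+w,\qquad \mu=\lambda+aw+e.$$
Then $w^TH\lambda=-\sigma$ and $e^TH\lambda=0$. Since $e\in T_G$, the last equality gives $e\in T_F$.

Set $X=e^THw$. We test the stationarity of $\mu$ with $\lambda+aw\in G$, that of $\tilde\mu$ with $\mu$, and that of $\mu$ with $\tilde\mu$. This gives

$$
\begin{aligned}
-aX-Q(e)&\ge0,\\
X-(1-a)(Q(w)-\sigma)&\ge0,\\
(1-a)(aQ(w)-\sigma+X)-aX-Q(e)&\ge0.
\end{aligned}
$$

The first inequality implies $X\le0$. Adding $a$ times the second to the third yields
$$-(1-a)^2\sigma+(1-a)X-Q(e)\ge0.$$
Each term is nonpositive, so $a=1$ and $e=0$. □

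The second lemma measures the degeneracies that we must avoid. Fix a proper face $M$. Consider pairs $(A,T)$, where $A$ is an affine subspace of $\operatorname{aff}M$ and $T$ is a subspace of $T_M$. We say that $\lambda$ *solves* $(A,T)$ if $\lambda\in A$ and $H\lambda\perp T$. The *excess* of the pair is $\dim T-\dim A$.

**LEMMA 3.2.** *Let $G\subset M$ be a face.*

(a) *The matrices $H$ for which a given pair has a solution form a set of codimension at least its excess.*

(b) *Those for which two given pairs have respective solutions $\lambda\ne\lambda'$ form a set of codimension at least the sum of the excesses.*

(c) *Those that are singular as forms on $T_G$, and for which $(\operatorname{aff}G,T_G)$ has a solution, form a set of codimension at least two.*

(d) *Let $F$ be a facet of $G$. Consider the $(H,R)$ such that $H$ is positive on $G$, $\lambda_G\in\operatorname{aff}F$, and the derivative of $H\mapsto h_{FG}(\lambda_G)$ in the direction $R[\lambda_G,\cdot,\cdot]$ vanishes. They form a set of codimension at least two.*

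*Proof.* For a fixed $\lambda\ne0$, the condition $H\lambda\perp T$ consists of $\dim T$ independent linear equations in $H$. Letting $\lambda$ range over $A$ proves (a).

For (b), it suffices to show that the equations for $\lambda$ and $\lambda'$ are jointly independent. A dependence means that the symmetric part of $u\lambda^T+u'\lambda'^T$ vanishes, with $u\in T$ and $u'\in T'$. Multiply this symmetric part by a vector $\nu$ such that $\nu^T\mu=1$ on $M$. The result is $u+u'=0$. The symmetric part of $u(\lambda-\lambda')^T$ then vanishes, so $u=u'=0$.

In (c) the solutions contain a line. Some coordinate is nonconstant on this line and takes the values $0$ and $1$ there. Apply (b) to the two corresponding hyperplane sections of $\operatorname{aff}G$, with $T=T'=T_G$.

In (d) the condition on $H$ has codimension at least one by (a). Differentiating (2.1) gives $H\dot\lambda_G+R[\lambda_G,\lambda_G,\cdot]\perp T_G$. Since $\lambda_G\neq0$, the vector $R[\lambda_G,\lambda_G,\cdot]$ is arbitrary, and so is $\dot\lambda_G\in T_G$. The last condition is thus a nontrivial linear equation in $R$. □

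In every application below, these sets are definable.

### 3.2. Construction of the path

Let $F$ be a proper face. An *$F$-arc* is a solution of

$$\gamma'=\lambda_F(\gamma) \tag{3.1}$$

on an interval $[t_0,t_1)$, along which $H$ is positive on $F$, and such that $F(\gamma(t))=F$ and $\gamma'(t)\in\operatorname{relint}F$ for $t_0<t<t_1$. Arcs are trajectories, and $f$ decreases strictly along them. Since $(g\circ\gamma)'=-H\gamma'$, every solution of (3.1) preserves the relation $g\perp T_F$.

An arc starts at $y$ because $F(y)$ is a vertex. We build $\gamma$ by joining maximal arcs end to end.

The total duration of these arcs is bounded. Indeed, the level set contains finitely many critical points, all nondegenerate. If $W$ is the set of their values, then
$$-(f\circ\gamma)'=\max_{\mu\in P}g^T\mu\ge\kappa\operatorname{dist}(f\circ\gamma,W)^{1/2}$$
for some $\kappa>0$, and $\operatorname{dist}(\cdot,W)^{-1/2}$ is locally integrable.

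Call a point of $\gamma$ *tight* if it ends a chain of successive points of $\gamma$ for which equality holds in (2.3). The point $y$ is tight. Appending one point to a chain gives the following rule, for any subspace $V$ spanned by elements of $B$.

(T) If $p$ is tight, $q$ is a later point of $\gamma$ or its final limit, and $q-p\in V$, then $c(q)\le\dim V$. If equality holds, then $q$ is tight.

The next result lists the ways in which an arc can end.

**PROPOSITION 3.3.** *Suppose that a maximal $F$-arc starts at a tight point. Then its endpoint $q$ is tight, $H=H(q)$ is positive on $F$, and the velocity tends to $\lambda=\lambda_F(q)$. With $G=F(q)$, one of the following occurs.*

- *Drop: $G=F$, and an $E$-arc starts at $q$ with velocity $\lambda$, where $E$ is a facet of $F$.*
- *Join: $G\ne P$ has $F$ as a facet, and the hypotheses of Lemma 3.1 hold. Let $\mu^*$ be the minimizer of $Q$ on $G$ and let $E=\arg\min_{\zeta\in G}\zeta^TH\mu^*$. Then an $E$-arc starts at $q$ with velocity $\mu^*$.*
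- *Stop: $g(q)=0$ and $H$ is positive definite.*

*Proof.* Let $q=\gamma(\tau)$. We have $F\subset G$, and (T) with $V=V_F$ gives

$$\dim G+d(q)\le\dim F+1. \tag{3.2}$$

In particular, $d(q)\le1$. The matrix $H$ is positive semidefinite on $T_F$, and any limit point of the velocities solves $(\operatorname{aff}F,T_F)$. By Lemma 3.2(c), $H$ is positive on $F$. Hence the velocities tend to $\lambda\in F$, and the solution of (3.1) extends beyond $\tau$.

*Case 1: $G=F$.* By maximality, $\lambda\notin\operatorname{relint}F$. Let $E$ be the face whose relative interior contains $\lambda$. Since $\lambda$ solves $(\operatorname{aff}E,T_F)$, Lemma 3.2(a) shows that $E$ is a facet of $F$ and that $d(q)=1$. Thus $q$ is tight.

Put $h=h_{EF}$. By Lemma 3.2(d), the derivative of $h(\lambda_F(x))$ at $q$ in the direction $\lambda$ is nonzero. It is negative, because $h(\lambda_F)>0$ inside the arc.

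Continue from $q$ by solving $\gamma'=\lambda_E(\gamma)$. The initial velocity is $\lambda$, so $h(\lambda_F)<0$ and $\lambda_E\in\operatorname{relint}E$ just after $\tau$. By (2.1), at each such time there is a scalar $\theta$ with
$$(\zeta-\lambda)^TH\lambda_E=\theta h(\zeta)\qquad(\zeta\in\operatorname{aff}F).$$
For $\zeta=\lambda_F$ the left side is $-Q(\lambda_F-\lambda_E)<0$, so $\theta>0$. Therefore $g^T(\zeta-\lambda)$ decreases strictly from zero for each $\zeta\in F\setminus E$. The active face becomes $E$, and we have a drop.

In the remaining cases $G\neq F$. Then (3.2) shows that $F$ is a facet of $G$, that $d(q)=0$, and that $q$ is tight.

*Case 2: $F\ne G\ne P$.* Write $(\zeta-\lambda)^TH\lambda=\theta h_{FG}(\zeta)$. For $\zeta\in G$, the function $g(\gamma(t))^T(\zeta-\lambda)$ is nonpositive on the arc and vanishes at $\tau$. Its left derivative there is nonnegative, so $\theta\le0$. Lemma 3.2(a), applied to $(\operatorname{aff}F,T_G)$, excludes $\theta=0$. Hence Lemma 3.1 applies.

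Stationarity gives $\mu^*\in E$, and the definition of $E$ gives $H\mu^*\perp T_E$. By Lemma 3.2(a), $\mu^*$ lies in no smaller face. Since it minimizes $Q$, the matrix $H$ is positive semidefinite on $T_E$. By Lemma 3.2(c), $H$ is positive on $E$.

Continue by solving $\gamma'=\lambda_E(\gamma)$. For each vertex $\zeta$ of $G$ outside $E$, the derivative of $g^T(\zeta-\mu^*)$ at $\tau$ is $-(\zeta-\mu^*)^TH\mu^*<0$. The active face becomes $E$, and we have a join.

*Case 3: $G=P$.* The function $g(\gamma(t))^T\lambda$ is positive on the arc and vanishes at $\tau$, so $Q(\lambda)\ge0$. The decomposition $\mathbb R^n=T_F\oplus\mathbb R\lambda$ is $H$-orthogonal. Thus $H$ is positive semidefinite, and it is nonsingular because $d(q)=0$. □

### 3.3. The number of arcs

It remains to exclude infinitely many switches in finite time.

**PROPOSITION 3.4.** *The construction stops after finitely many arcs.*

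*Proof.* Suppose not. The switching times increase to some $\tau<\infty$, and $\gamma$ tends to a point $q$. Drops lower the dimension of the face, so there are infinitely many joins.

All late active faces lie in $M=F(q)$. Apply (T) to a late switching point and $q$, with $V=V_M$. This gives

$$d(q)\le1,\qquad\text{and}\qquad d(q)=0\ \text{ if }M=P. \tag{3.3}$$

Consider the bounded function $v=\gamma'^TH(\gamma)\gamma'$. On an $F$-arc we have $\gamma''\in T_F$, so $v'=R[\gamma',\gamma',\gamma']$ is bounded. At a drop, $v$ is continuous. At a join, it falls from $Q(\lambda)$ to $\min_GQ$. These falls therefore have a finite sum, and they tend to zero.

Call $(F,G)$ the *type* of a join. After discarding finitely many arcs, we may assume that every type that occurs does so infinitely often. Let $\lambda^*\in F$ be a limit point of the incoming velocities at joins of type $(F,G)$, and put $H=H(q)$. The hypothesis of Lemma 3.1 passes to the limit as $(\zeta-\lambda^*)^TH\lambda^*\le0$ on $G$. Since the falls tend to zero, $\lambda^*$ minimizes $Q$ on $G$, which gives the reverse inequality. Hence $\lambda^*$ solves $(\operatorname{aff}F,T_G)$, a pair of excess one.

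By Lemma 3.2(a) and (3.3), $M$ is proper. By Lemma 3.2(b), all these limit points, over all types, equal one vector $\lambda^*$. Let $E$ be the face whose relative interior contains $\lambda^*$, and let $T$ be the sum of the spaces $T_G$ over all types. Then $\lambda^*$ solves $(\operatorname{aff}E,T)$, so $\dim T\le\dim E+1$. Every type satisfies $E\subset F$ and $T_G\subset T$. It follows that $F=E$ and $\operatorname{aff}G=\lambda^*+T$. There is thus a single type $(F,G)$.

The face that follows a join lies in $G$, and it differs from $F$ by Lemma 3.1. It contains $F$, because drops must reduce it to $F$ before the next join. So it is $G$, and the path alternates between $F$-arcs and $G$-arcs.

Consequently $H(q)$ is positive semidefinite on $T_G$, and it is positive on $G$ by Lemma 3.2(c). We obtain $\lambda_F(q)=\lambda_G(q)=\lambda^*$, and hence $\gamma'\to\lambda^*$. By Lemma 3.2(d), the function $h_{FG}(\lambda_G(\gamma(t)))$ is strictly monotone near $\tau$. But it vanishes at every drop, which is a contradiction. □

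Let $t_*$ be the stopping time and put $Z=\gamma(t_*)$. Setting $\gamma(t)=Z$ for $t\ge t_*$ gives a trajectory on $[0,\infty)$.

## 4. Proof of convergence

We now show that every approximate trajectory stays near $\gamma$, with an error linear in the inaccuracy. Uniqueness and (1.2) will both follow. The letter $C$ denotes constants that depend only on $f$, $y$, and $B$, and on any ball fixed in the statement.

### 4.1. Behavior of approximate trajectories

Let
$$B_\epsilon(x)=\{b\in B: g(x)^Tb\ge\max_{\mu\in P}g(x)^T\mu-\epsilon\}.$$
An *$\epsilon$-path* is a Lipschitz curve with $x'(t)\in\operatorname{conv}B_\epsilon(x(t))$ almost everywhere. The trajectories are the $0$-paths.

The first lemma treats a face on which the Hessian is positive. Its proof combines two known devices: the Hessian metric used for uniqueness by Mielke and Theil [14], and a Lyapunov function of the kind used for polyhedral hysteresis operators [6], [11].

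**LEMMA 4.1.** *Let $E$ be a face, possibly $P$, and let $D\subset U$ be a closed ball throughout which $H$ is positive on $E$. Let $x,\tilde x$ be $\epsilon$-paths in $D$ on an interval $[t_0,t_1]$ of length at most one. Suppose that their velocities lie in $\operatorname{conv}(B_\epsilon(x)\cap E)$ and $\operatorname{conv}(B_\epsilon(\tilde x)\cap E)$, respectively. Then*
$$\|x(t)-\tilde x(t)\|\le C(\epsilon+\|x(t_0)-\tilde x(t_0)\|).$$

*Proof.* Take any $\delta>\epsilon+\|x(t_0)-\tilde x(t_0)\|$, and put
$$w=x-\tilde x-(x(t_0)-\tilde x(t_0))\in T_E.$$
The matrix $\bar H(t)=\int_0^1H(\tilde x+s(x-\tilde x))\,ds$ is uniformly Lipschitz in $t$. It defines an inner product $\langle\cdot,\cdot\rangle$ on $T_E$ whose norm $|\cdot|$ is uniformly equivalent to the Euclidean norm.

The velocity $w'$ is a convex combination of vectors $e=b-\tilde b$, with $b\in B_\epsilon(x)\cap E$ and $\tilde b\in B_\epsilon(\tilde x)\cap E$. Each satisfies $(g(x)-g(\tilde x))^Te\ge-2\epsilon$. Hence, for a constant $C_1$,

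$$\langle w,e\rangle\le C_1\delta,\qquad |e|\le C_1. \tag{4.1}$$

Let $S$ range over the finitely many subspaces spanned by differences of elements of $B\cap E$, including $\{0\}$. Write $u_S$ for the component of $u$ that is orthogonal to $S$ in this inner product. There is a uniform $\sigma>0$ such that $|e_S|\ge\sigma$ for each difference $e\notin S$. Choose $0=\beta_0<\dots<\beta_n$ with
$$\sigma\sqrt{\beta_{i+1}-\beta_i}>C_1(1+\sqrt{\beta_i}),$$
and define
$$\Phi(t)=\max_S\ \bigl(|w_S|^2+\beta_{\dim S}\,\delta^2\bigr).$$

Let $S$ attain the maximum, with $\dim S=i$. We claim that $\langle w_S,e\rangle\le0$ for each $e$ in (4.1). This is clear if $e\in S$. Otherwise, comparing $S$ with $\{0\}$ gives $|w-w_S|^2\le\beta_i\delta^2$, and so
$$\langle w_S,e\rangle\le C_1(1+\sqrt{\beta_i})\delta.$$
Comparing $S$ with $S+\mathbb Re$ gives
$$\langle w_S,e\rangle^2/|e_S|^2\ge(\beta_{i+1}-\beta_i)\delta^2.$$
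By the choice of the $\beta_i$, these two inequalities force $\langle w_S,e\rangle<0$.

It follows that, almost everywhere,
$$\Phi'=2\langle w_S,w'\rangle+w_S^T\bar H'w_S\le C\Phi.$$
Since $|w|^2\le\Phi$ and $\Phi(t_0)\le\beta_n\delta^2$, Gronwall's inequality completes the proof. □

At a join the Hessian may be indefinite on the active face. The second lemma shows that an approximate path nevertheless finds the correct outgoing face quickly. The Lyapunov function is the potential of fictitious play [15].

**LEMMA 4.2.** *Let $q,G,E$ belong to a join. There are $t_1>0$ and $\Lambda\ge1$ with the following property. If $\delta>0$ and an $\epsilon$-path satisfies $\epsilon+\|x(0)-q\|\le\delta$, then $B_\epsilon(x(t))\subset E$ at all times $t\in[\Lambda\delta,t_1]$ at which the path is defined.*

*Proof.* We may assume $\delta\le t_1$. If $t_1$ is small, then $B_\epsilon(x(t))\subset G$ on $[0,t_1]$, and so $\mu(t)=(x(t)-x(0))/t\in G$. With $H=H(q)$,
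$$g(x(t))=g(q)-tH\mu(t)+O(\delta+t^2).$$
Since $g(q)\perp T_G$, every $b\in B_\epsilon(x(t))$ satisfies

$$b^TH\mu\le\min_{\zeta\in G}\zeta^TH\mu+C(\delta/t+t). \tag{4.2}$$

The function $\psi(\mu)=Q(\mu)-\min_{\zeta\in G}\zeta^TH\mu$ is continuous and nonnegative on $G$. By Lemma 3.1, it vanishes only at $\mu^*$. From $t\mu'=x'-\mu$ and (4.2), we get

$$t\,\frac{d}{dt}Q(\mu)\le-2\psi(\mu)+2C(\delta/t+t). \tag{4.3}$$

Put $Q^*=Q(\mu^*)$. Since $\mu^*$ is the unique minimizer, there is an $\eta>0$ such that, whenever $\mu\in G$ and $Q(\mu)\le Q^*+\eta$,

$$b^TH\mu>\min_{\zeta\in G}\zeta^TH\mu+\eta\qquad\text{for all }b\in(B\cap G)\setminus E. \tag{4.4}$$

Choose $\kappa\in(0,\eta]$ so that $\psi\ge\kappa$ wherever $Q\ge Q^*+\eta$. Then choose $\Lambda_0\ge1$ large and $t_1$ small, so that $C(\delta/t+t)\le\kappa/2$ on $[\Lambda_0\delta,t_1]$.

On this interval, (4.3) shows that $Q(\mu)$ decreases at rate at least $\kappa$ with respect to $\log t$ whenever it exceeds $Q^*+\eta$. Thus $Q(\mu)\le Q^*+\eta$ on $[\Lambda\delta,t_1]$, where
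$$\Lambda=\Lambda_0\exp\bigl((\max_GQ-Q^*)/\kappa\bigr).$$
Now (4.2) and (4.4) give the result. □

The two lemmas combine into an estimate along the whole path.

**PROPOSITION 4.3.** *For all sufficiently small $\delta>0$, every $\epsilon$-path with $\epsilon+\|x(0)-y\|\le\delta$ satisfies $\|x(t)-\gamma(t)\|\le C\delta$ at all times $t\le t_*+1$ at which it is defined.*

*Proof.* We divide $[0,t_*+1]$ into finitely many short intervals. It suffices to prove the estimate on each one, with $\delta$ now bounding $\epsilon$ plus the deviation at its left endpoint.

*Before a join at time $\tau$.* Take a ball around $q$ on which $H$ is positive on $F$ and $B_\epsilon\subset G$ for small $\epsilon$. In Case 2 of Proposition 3.3 we found $\theta<0$. Hence, for some $\kappa>0$ and all $t$ in a short interval ending at $\tau$,
$$g(\gamma(t))^T(b-\lambda)\le-\kappa(\tau-t)\qquad\text{for }b\in(B\cap G)\setminus F.$$
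Let $C_2\ge1$ be the constant of Lemma 4.1. For a large constant $\Lambda'$, we have $B_\epsilon(x(t))\subset F$ as long as $\|x-\gamma\|\le2C_2\delta$ and $t\le\tau-\Lambda'\delta$. During that time the lemma bounds the deviation by $C_2\delta$, so it cannot reach $2C_2\delta$. The remaining time $\Lambda'\delta$ adds $O(\delta)$, since speeds are bounded.

*After a join.* The first $\Lambda\delta$ units of time add $O(\delta)$ to the deviation. For the rest of a fixed short interval, Lemma 4.2 allows us to apply Lemma 4.1 with the outgoing face $E$.

*Elsewhere.* If $t$ is not a join time, then $H(\gamma(t))$ is positive on $E=F(\gamma(t))$. This includes the drops and all $t\ge t_*$. On a small ball around $\gamma(t)$, the Hessian remains positive on $E$, and $B_\epsilon\subset E$ for small $\epsilon$. By compactness, the remaining times split into finitely many intervals, each mapped by $\gamma$ into the interior of such a ball. Lemma 4.1 applies until $x$ leaves the ball, and for small $\delta$ its conclusion prevents an exit. □

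### 4.2. The main result

**THEOREM 4.4.** *Fix $f_0\in C^4(U)$, $y\in U$, and $B$, and let $f$ be given by (2.2). Almost surely, if (A1) holds, then the following statements are true.*

(i) *There is exactly one trajectory $\gamma$ from $y$. It consists of finitely many arcs and reaches, at a time $0<t_*<\infty$, a point $Z$ where it remains. The gradient vanishes at $Z$, and the Hessian there is positive definite.*

(ii) *There are $C,\delta_0>0$ such that, whenever $\delta=\Delta+\|y^0-y\|\le\delta_0$, every strong extended poll from $y^0$ satisfies*
$$\max_{0\le j\le J}\|y^j-\gamma(j\Delta)\|\le C\delta,\qquad\|y^J-Z\|\le C\Delta,\qquad|J\Delta-t_*|\le C\delta.$$

*Proof.* Assumption (A2) holds almost surely by Lemma 2.1, and section 3 constructs $\gamma$. Proposition 4.3, with $\epsilon=0$ and $\delta\to0$, gives uniqueness up to $t_*$. No trajectory can leave the strict local minimizer $Z$, because $f$ is nonincreasing along trajectories. This proves (i).

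Interpolate the poll linearly, with $x(j\Delta)=y^j$. By Taylor's theorem, $x$ is a $C\Delta$-path while it remains in a fixed compact neighborhood of $\gamma$. For small $\delta$, Proposition 4.3 keeps it there and gives
$$\|x(t)-\gamma(t)\|\le C\delta\qquad\text{for }t\le\min\{J\Delta,t_*+1\}.$$

Suppose first that $J\Delta\le t_*$. No direction improves $y^J$, and $0\in\operatorname{int}P$, so $\|g(y^J)\|\le C\Delta$. The function $g\circ\gamma$ has no zero before $t_*$, and its left derivative at $t_*$ is $-H\lambda\neq0$. Hence
$$t_*-J\Delta\le C\|g(\gamma(J\Delta))\|\le C\delta.$$
If instead $J\Delta>t_*$, then the poll point with index $\lceil t_*/\Delta\rceil$ exists. In either case, some poll point is within $C\delta$ of $Z$ at a time within $C\delta$ of $t_*$.

On a fixed ball around $Z$, the quantities $f(x)-f(Z)$, $\|x-Z\|^2$, and $\|g(x)\|^2$ are comparable. The later moves decrease $f$ and have length $O(\Delta)$, so they all stay within $C\delta$ of $Z$.

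For a large constant $C_3$, a move from a point with $\|x-Z\|\ge C_3\Delta$ lowers $f$ by at least $\Delta\|x-Z\|/C$. It therefore lowers $\sqrt{f-f(Z)}$ by at least $\Delta/C$, and there are $O(\delta/\Delta)$ such moves. The other moves start at distinct mesh points within $C_3\Delta$ of $Z$, and there are $O(1)$ of these. This proves the first and third estimates. The second follows from $\|g(y^J)\|\le C\Delta$. □

Proposition 4.3 also applies when the direction is chosen by maximizing $g(y^j)^Tb$ over $B$. Under the same hypotheses, the first estimate in (ii) thus holds, for $j\Delta\le t_*+1$, for the forward stagewise algorithm ($B=\{\pm e_i\}$) and for sign gradient descent ($B=\{\pm1\}^n$).

### 4.3. Results for mixed variables

We return to the algorithm of [3], with points $x=(x^c,x^d)$ and a fixed trigger $\xi>0$. We make the following assumptions.

(M1) The discrete variables take finitely many values. Each function $f(\cdot,x^d)$ has the form (2.2), and the perturbations are independent.

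(M2) Apart from $x$ itself, the neighbors of $x$ are finitely many points $(\varphi_i(x^c),d_i)$, with $d_i\ne x^d$ and $\varphi_i:U\to U$ continuous. The list of pairs $(\varphi_i,d_i)$ is prescribed and depends only on $x^d$.

(M3) The extended polls are strong and use the same set $B$.

Call $x$ *admissible* if the feasible level set $\{f\le f(x)+\xi\}$ is compact and all its points have continuous part in $U$. A *refining subsequence* is a set $K$ of unsuccessful iterations along which $\Delta_k\to0$ and $x_k$ converges to some $\hat x$. For a run from an admissible point, such subsequences exist, and their limits satisfy $\nabla^cf(\hat x)=0$ [3, Proposition 4.3 and Lemma 4.5].

Write $Z(\hat y)$ and $t_*(\hat y)$ for the endpoint and the stopping time of the trajectory from $\hat y$. The following condition refers to no mesh:

$$f(\hat x)\le f(Z(\hat y))\quad\text{for every neighbor }\hat y\ne\hat x\text{ with }f(\hat y)\le f(\hat x)+\xi. \tag{4.5}$$

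The next result shows that (4.5) is exactly what the extended polls test.

**THEOREM 4.5.** *Under (M1)–(M3), the following statements hold almost surely.*

(i) *For every run from an admissible point and every refining subsequence $K$, the limit $\hat x$ satisfies (4.5). For each $\hat y$ in (4.5), the point $Z(\hat y)$ is a nondegenerate local minimizer in the continuous variables. Along all of $K$, the corresponding extended polls have endpoints $z_k=Z(\hat y)+O(\Delta_k)$, and their numbers of moves $J_k$ satisfy $\Delta_kJ_k\to t_*(\hat y)$.*

(ii) *Conversely, let $\hat x$ be an admissible local minimizer in the continuous variables that satisfies (4.5). Then the poll step at $\hat x$ is unsuccessful for every sufficiently small mesh size.*

*Proof.* Condition on $f(\cdot,x^d)$ for one value of $x^d$. Almost surely its critical points are nondegenerate, and hence countable. Their neighbors form a countable set that is independent of the other functions. By Lemma 2.1, almost surely (A2) holds at all these neighbors. Because the constant terms in (2.2) are independent, we may also assume that $f(\hat y)\ne f(\hat x)+\xi$ for every critical point $\hat x$ and each of its neighbors $\hat y$. In both parts, admissibility gives (A1) at the neighbors in (4.5), so the conclusions of Theorem 4.4 hold there.

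For (i), let $y_k\to\hat y$ be the neighbors of $x_k$ given by (M2). Since $f(\hat y)<f(\hat x)+\xi$, the extended poll from $y_k$ is triggered for large $k\in K$. The iteration is unsuccessful, so this poll runs to completion and $f(z_k)\ge f(x_k)$. Theorem 4.4(ii) gives the estimates, and (4.5) follows in the limit.

For (ii), the continuous poll at $\hat x$ fails for small $\Delta$. Neighbors outside (4.5) neither improve $\hat x$ nor trigger an extended poll. A poll from a neighbor in (4.5) ends within $O(\Delta)$ of the local minimizer $Z(\hat y)$. For small $\Delta$, all its values are therefore at least $f(Z(\hat y))\ge f(\hat x)$. □

## 5. Example

We show that the perturbation of the objective cannot be replaced by a random choice of the neighbor, even when all critical points are nondegenerate.

Let $n=2$ and $B=\{\pm e_1,\pm e_2\}$, with no bounds. In the coordinates $a=x_1+x_2$ and $s=x_1-x_2$, the four poll points are $(a\pm\Delta,s\pm\Delta)$. Take
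$$f=(a-s^2)^2+(a-2)^2.$$
This function is coercive. Its critical points are the saddle $(a,s)=(1,0)$ and the minimizers $(2,\pm\sqrt2)$, and all three are nondegenerate.

**PROPOSITION 5.1.** *Choose $y=(a_0,s_0)$ uniformly in $(-2,-1)\times(0,1)$. Let $\chi_k=1$ if the $k$th binary digits of $-a_0$ and $s_0$ after the point agree, and let $\chi_k=-1$ otherwise. The $\chi_k$ are independent fair signs. Almost surely, for all large $k$, the strong extended poll from $y$ with $\Delta=2^{-k}$ ends at $(2,\chi_k\sqrt2)+O(\Delta)$.*

*Proof.* The binary digits of $-a_0$ and $s_0$ are independent and fair, which proves the first claim. For the second, we use

$$
\begin{aligned}
f(a+\Delta,s)-f(a-\Delta,s)&=4\Delta(2a-2-s^2),\\
f(a,s+\Delta)-f(a,s-\Delta)&=8\Delta s(s^2+\Delta^2-a).
\end{aligned}
$$

The poll can end only within $O(\Delta)$ of a critical point. By the first identity, each move from a point with $a<1$ increases $a$. Let $a^+$ be the value of $a$ after a move. By the second identity, the step in $s$ is directed toward zero if $s^2+\Delta^2>a^+$, and away from zero if $s^2+\Delta^2<a^+$.

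Assume that $a_0$ and $s_0$ are not dyadic. Put $i=\lfloor-a_0/\Delta\rfloor$ and $m=\lfloor s_0/\Delta\rfloor<i$. The first $i$ moves have $a^+<0$. Thus $s$ reaches $(0,\Delta)$ after $m$ moves and then alternates in sign. After $i$ moves, $|s|<\Delta$ and the sign of $s$ is $(-1)^{i-m}=\chi_k$.

At the next move, $a^+$ is uniformly distributed on $(0,\Delta)$. It exceeds $2\Delta^2$ except with probability $2\Delta$. By the Borel–Cantelli lemma, almost surely this move increases $|s|$ for all large $k$.

The $l$th move after that starts with $|s|<(l+1)\Delta$ and has $a^+>l\Delta$. It also increases $|s|$ as long as $(l+4)\Delta\le1$. Hence $|s|=1/2+O(\Delta)$ when $a$ first exceeds $1/2$. From then on $a^+>1/2$, so $|s|$ increases whenever $|s|\le1/2$. Therefore $\chi_ks>1/4$ for the rest of the poll, which identifies its endpoint. □

These polls occur in a run of the mixed variable algorithm. Introduce a binary variable, with objective $\|x^c-y\|^2-1$ in category $0$ and the quartic in category $1$. Let the neighbor of a point be obtained by switching its category. Start at $(y,0)$ with $\Delta_0=1$ and a large $\xi$, and halve the mesh size after each failure. Every iteration is unsuccessful, and every iteration polls from $(y,1)$. The sequences $x_k$ and $y_k$ are constant, yet almost surely $z_k$ approaches each of the two minimizers with limiting frequency $1/2$.

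All trajectories from this rectangle of starting points merge on the line $s=0$ and pass through the origin. There the Hessian is singular along the active edge. This is the degeneracy of codimension two in Lemma 3.2(c), which the perturbation (2.2) removes from the path.

## REFERENCES

[1] M. A. Abramson, *Second-order behavior of pattern search*, SIAM J. Optim., 16 (2005), pp. 515–530.

[2] M. A. Abramson, C. Audet, J. W. Chrissis, and J. G. Walston, *Mesh adaptive direct search algorithms for mixed variable optimization*, Optim. Lett., 3 (2009), pp. 35–47.

[3] C. Audet and J. E. Dennis, Jr., *Pattern search algorithms for mixed variable programming*, SIAM J. Optim., 11 (2001), pp. 573–594.

[4] C. Audet, Y. Diouane, E. Hallé-Hannan, S. Le Digabel, and C. Tribes, *CatMADS: Mesh Adaptive Direct Search for constrained blackbox optimization with categorical variables*, arXiv:2506.06937, 2025.

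[5] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[6] W. Desch and J. Turi, *The stop operator related to a convex polyhedron*, J. Differential Equations, 157 (1999), pp. 329–347.

[7] B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani, *Least angle regression*, Ann. Statist., 32 (2004), pp. 407–499.

[8] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, New York, 1973.

[9] T. Hastie, J. Taylor, R. Tibshirani, and G. Walther, *Forward stagewise regression and the monotone lasso*, Electron. J. Stat., 1 (2007), pp. 1–29.

[10] M. R. Jeffrey, *Nondeterminism in the limit of nonsmooth dynamics*, Phys. Rev. Lett., 106 (2011), 254103.

[11] P. Krejčí and A. Vladimirov, *Lipschitz continuity of polyhedral Skorokhod maps*, Z. Anal. Anwendungen, 20 (2001), pp. 817–844.

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., 176 (2019), pp. 311–337.

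[13] S. Lucidi, V. Piccialli, and M. Sciandrone, *An algorithm model for mixed variable programming*, SIAM J. Optim., 15 (2005), pp. 1057–1084.

[14] A. Mielke and F. Theil, *On rate-independent hysteresis models*, NoDEA Nonlinear Differential Equations Appl., 11 (2004), pp. 151–189.

[15] D. Monderer and L. S. Shapley, *Fictitious play property for games with identical interests*, J. Econom. Theory, 68 (1996), pp. 258–265.

[16] S. Rosset, J. Zhu, and T. Hastie, *Boosting as a regularized path to a maximum margin classifier*, J. Mach. Learn. Res., 5 (2004), pp. 941–973.

[17] B. Swenson, R. Murray, and S. Kar, *On best-response dynamics in potential games*, SIAM J. Control Optim., 56 (2018), pp. 2734–2767.

[18] R. J. Tibshirani, *A general framework for fast stagewise algorithms*, J. Mach. Learn. Res., 16 (2015), pp. 2543–2588.
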